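# A SHORT PROOF OF THE ORACLE PROPERTIES OF PENALIZED BLIND KRIGING, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized blind kriging chooses the trend of a Gaussian process model by penalized likelihood. Its fixed-domain oracle properties were studied by Hung (2011) through a lattice expansion and a martingale limit theorem. We treat the Lasso and the adaptive Lasso together by completing one square, with no assumption on the form of the design or the correlation function. This proves Hung's selection result for the Lasso, in an almost sure form, and the whole adaptive Lasso theorem. The normal limit stated for the Lasso is shown to be false, and the correct limit is derived. These results, like the original proofs, take the covariance as known. A separate elementary argument covers estimated covariance parameters on a regular lattice.

*Key words and phrases:* Adaptive Lasso, computer experiment, fixed-domain asymptotics, kriging, Lasso, sign consistency.

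## 1. Introduction

An expensive computer code is often replaced by a kriging predictor, which treats the output as a trend plus a Gaussian process (Sacks et al. (1989)). The choice of trend affects prediction, and blind kriging (Joseph, Hung, and Sudjianto (2008)) makes this choice from the data. Hung (2011) proposed making it with the Lasso (Tibshirani (1996)) or the adaptive Lasso (Zou (2006)), and called the method *penalized blind kriging* (PBK).

Theorems 1 and 2 of Hung (2011) assert that both versions have the oracle properties of Fan and Li (2001): inactive variables are discarded, and the remaining estimates are asymptotically normal. The proofs expand the inverse correlation matrix over a lattice and apply a martingale central limit theorem. They then use the Karush-Kuhn-Tucker (KKT) conditions for selection, and Zou's argument on convergence of minimizers for normality.

Two observations make these steps unnecessary. First, the score is a linear function of a Gaussian vector, so it is exactly normal. Second, the penalty lies above a linear function that touches it at an explicit point, and completing the square shows that this point is the estimate. Selection and the limit law are then read from one formula. The entire proof is Section A.1 of the Appendix.

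One assertion cannot be proved as published. The formula shows that the Lasso has a bias of larger order than its standard deviation, so **part (ii) of Hung's Theorem 1 is false**. We prove it with the missing centering term, and check that the hypotheses of the original statement can be met.

The ingredients have a history. The explicit point is that of Fuchs (2005), Zhao and Yu (2006), and Wainwright (2009), and Lemma 1 below is a weighted form of their criterion. Huang, Ma, and Zhang (2008) applied it to the adaptive Lasso, and Jia and Rohe (2012) to correlated Gaussian noise. Reduction to independent errors by whitening is also standard (see Nobari and Gibberd (2024)). For independent errors, the slow rate of a consistently selecting Lasso was noted by Zou (2006).

The shortest earlier route that we know is therefore to whiten and then repeat the proofs of Zhao and Yu (2006) and Zou (2006). That route uses optimality conditions for selection, a different argument for the limit law, and separate treatments of the two penalties. Here one inequality serves all of these purposes and also gives uniqueness. No subgradients or convergence theorem for minimizers are needed. The gain over that route is in the economy of the deduction, and we claim no novelty for the criterion.

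Hung's proofs hold the covariance parameters at their true values, although the method estimates them. Chu, Zhu, and Wang (2011) treated joint penalized estimation on increasing domains. On a fixed domain, Ying (1993) studied the present covariance model without a trend, and the general theory of Castruccio (2026) excludes separable models. We extend our proof to the joint maximizer, without using these results.

Section 2 sets out the model, and Section 3 states the main results. Estimated covariance parameters are considered in Section 4. Section 5 contains two examples, and Section 6 comments on the scope of the theory.

## 2. Penalized Blind Kriging

### 2.1. The kriging model

Let $Y(x)=f(x)'\beta+Z(x)$, $x\in\mathcal R^m$. Here $f=(f_1,\ldots,f_p)'$ lists the candidate variables, and $Z$ is a centered Gaussian process with variance $\sigma^2$ and correlation parameter $\theta$. The outputs at $N$ design points satisfy

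$$y=F\beta+z,\qquad z\sim\mathcal N(0,\Sigma),\qquad \Sigma=\sigma^2\Psi(\theta),$$

where the correlation matrix $\Psi(\theta)$ is positive definite. Hung (2011) uses the correlation function

$$\psi(h)=\exp\Big(-\sum_{i=1}^m\theta_i|h_i|\Big).\tag{2.1}$$

The first $q$ entries of $\beta$ are nonzero and the others vanish, with $1\le q<p$ fixed. Subscripts $(1)$ and $(2)$ denote the corresponding parts of a vector, and matrices are partitioned in the same way. Write $s=\operatorname{sign}(\beta_{(1)})$.

### 2.2. The penalized estimates

At a trial value $(b,t,\tau^2)$ of $(\beta,\theta,\sigma^2)$, the penalized log-likelihood is

$$Q(b,t,\tau^2)=-\frac12\log\det\{\tau^2\Psi(t)\}-\frac{(y-Fb)'\Psi(t)^{-1}(y-Fb)}{2\tau^2}-\sum_{j=1}^p\lambda_j|b_j|.$$

The Lasso has $\lambda_j=\lambda$. The adaptive Lasso has $\lambda_j=\lambda|\check\beta_j|^{-\gamma}$, where $\gamma>0$ and $\check\beta$ is any estimator with $\sqrt N(\check\beta-\beta)=O_P(1)$. We use the convention $\infty\cdot0=0$.

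Put

$$A=F'\Sigma^{-1}F,\qquad g=F'\Sigma^{-1}z.\tag{2.2}$$

Maximizing $Q(b,\theta,\sigma^2)$ over $b$ is the same as minimizing

$$G(b)=\frac12(b-\beta)'A(b-\beta)-g'(b-\beta)+\sum_{j=1}^p\lambda_j|b_j|.\tag{2.3}$$

In Section 3, $\hat\beta$ denotes this minimizer, which is the estimate analyzed in Hung's proofs.

## 3. Asymptotic Properties

Following Hung (2011), we assume throughout that

$$F'\Psi(\theta)^{-1}F/N\to C,\qquad C\text{ positive definite}.\tag{3.1}$$

That paper uses three further conditions.

**Assumption 1.** The design is a complete lattice.

**Assumption 2.** $\|C_{21}C_{11}^{-1}s\|_\infty<1$.

**Assumption 3.** With $F=(F_{(1)},F_{(2)})$, the rows of $(C_{21}C_{11}^{-1}F_{(1)}'-F_{(2)}')/\sqrt N$ have bounded Euclidean norms, and $\mathbf 1'\Psi(\theta)^{-1}\mathbf 1$ is bounded.

Hung's Theorem 1 assumes (2.1), all three conditions, and $\lambda\propto N^{(1+\varsigma)/2}$ with $0<\varsigma<1$. It claims that (i) $\hat\beta_{(2)}=0$ with probability one in the limit, and (ii) $\sqrt N(\hat\beta_{(1)}-\beta_{(1)})\to_D\mathcal N(0,C_{11}^{-1})$. Hung's Theorem 2 makes the same claims for the adaptive Lasso, under (2.1), Assumption 1, and the rates in our Theorem 2. The statements print the normalization as $\sqrt n$. The proofs use $\sqrt N$, take $\sigma^2=1$, and interpret (i) as probability tending to one.

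The next two theorems need neither (2.1) nor Assumptions 1 and 3. Their proofs are deferred to the Appendix.

**Theorem 1.** *Consider the Lasso with $\lambda/\sqrt N\to\infty$ and $\lambda/N\to0$. Under Assumption* 2, *the following hold as $N\to\infty$.*

(i) *$P\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)\}\to1$. If $\lambda\propto N^{(1+\varsigma)/2}$ with $0<\varsigma<1$, then almost surely the signs agree, and in particular $\hat\beta_{(2)}=0$, for all large $N$.*

(ii) $\sqrt N(\hat\beta_{(1)}-\beta_{(1)}+\lambda A_{11}^{-1}s)\to_D\mathcal N(0,\sigma^2C_{11}^{-1})$.

(iii) $(N/\lambda)(\hat\beta_{(1)}-\beta_{(1)})\to_P-\sigma^2C_{11}^{-1}s$.

By (iii), $s'(\hat\beta_{(1)}-\beta_{(1)})$ is negative with probability tending to one. A centered nondegenerate normal limit would force this probability to tend to $1/2$. Thus the published claim (ii) fails under every positive normalization, including $\sqrt n$ and $\sqrt N$. The adaptive Lasso needs no correction.

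**Theorem 2.** *Consider the adaptive Lasso with $\lambda/\sqrt N\to0$ and $\lambda N^{(\gamma-1)/2}\to\infty$. The following hold as $N\to\infty$.*

(i) $P\{\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)\}\to1$.

(ii) $\sqrt N(\hat\beta_{(1)}-\beta_{(1)})\to_D\mathcal N(0,\sigma^2C_{11}^{-1})$.

As in Section 3 of Hung (2011), $\beta$ has no intercept. Indeed, a constant column in $F$ would make (3.1) contradict Assumption 3. An unpenalized intercept can be accommodated by maximizing over it first. This replaces $\Sigma^{-1}$ in (2.2) by $J=\Sigma^{-1}-\Sigma^{-1}\mathbf 1\mathbf 1'\Sigma^{-1}/(\mathbf 1'\Sigma^{-1}\mathbf 1)$. Since $J\mathbf 1=0$ and $J\Sigma J=J$, we still have $g\sim\mathcal N(0,A)$. Both proofs then apply, with (3.1) imposed on $\sigma^2F'JF/N$.

## 4. Estimated Covariance Parameters

In this section the correlation is (2.1). The design is the regular lattice $\{0,\xi,2\xi,\ldots,1\}^m$, with $\xi=1/(n-1)$ and $N=n^m$. Equal spacing is also used in the Appendix of Hung (2011). Let $\Theta\subset(0,\infty)^{m+1}$ be a compact set containing $(\theta,\sigma^2)$, and let $(\hat\beta,\hat\theta,\hat\sigma^2)$ maximize $Q$ over $\mathcal R^p\times\Theta$. Define $\hat A$ and $\hat g$ by (2.2), with $\hat\Sigma=\hat\sigma^2\Psi(\hat\theta)$ in place of $\Sigma$.

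**Theorem 3.** *Suppose that $m\ge2$, or that $m=1$ and $f$ is bounded.*

(i) *Theorem* 2 *holds for the joint maximizer.*

(ii) *If $m=1$ or $\lambda=o(N^{1-1/(2m)})$, then Theorem* 1, *apart from its almost sure clause, holds for the joint maximizer with $\hat A$ in place of $A$.*

For $m\ge2$, the extra condition in (ii) corresponds to $\varsigma<1-1/m$. Section 5.2 shows that it cannot be omitted.

## 5. Examples

### 5.1. A model satisfying all the assumptions

Take (2.1) and the regular lattices of Section 4. Draw $f_1,\ldots,f_p$ as independent copies of $Z/\sigma$, independently of $Z$. The entries of $\Psi(\theta)^{-1/2}F$ are then independent standard normal variables. Each entry of $F'\Psi(\theta)^{-1}F/N-I$ has fourth moment $O(N^{-2})$, and so tends to zero almost surely. The paths $f_j$ are also almost surely continuous.

Fix a realization with both properties. Then (3.1) and Assumptions 1 and 2 hold with $C=I$. Assumption 3 follows from the boundedness of $f$ and (A.5) below. Hence Hung's Theorem 1 is not vacuous, and this model is a counterexample to its part (ii).

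### 5.2. A large penalty with estimated correlation

Take $m=2$ and $n=3^k+1$. Set $\chi(i/3^k)=(-1)^i$ at triadic points and $\chi=0$ elsewhere. This is well defined because $i$ and $3i$ have the same parity. Let

$$f_1(x)=\chi(x^{(1)})x^{(2)},\qquad f_2(x)=3\chi(x^{(1)})(1-x^{(2)}),\qquad\beta=(1,0)'.$$

Let $\Theta=\{(1,3,1),(3,1,1)\}$, where the first point is the true $(\theta_1,\theta_2,\sigma^2)$.

**Proposition 1.** *This model satisfies* (3.1) *and Assumptions* 1 *to* 3. *If $\lambda\propto N^{(1+\varsigma)/2}$ with $1/2<\varsigma<1$, the joint Lasso maximizer has $P(\hat\beta_2=0)\to0$.*

## 6. Discussion

With known covariance, spatial dependence enters the selection problem only through the $p\times p$ matrix $A$. The substantive assumption is (3.1), and on a fixed domain it is a strong one. For polynomial trends on a regular lattice, (A.4) shows that $F'\Psi(\theta)^{-1}F$ stays bounded, so neither Hung's theorems nor ours apply. The role of covariate roughness is discussed by Bolin and Wallin (2024) and Datta and Stein (2025).

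We have not treated the limit law of $(\hat\theta,\hat\sigma^2)$, which Hung (2011) states separately without proof. Our results on joint estimation are confined to regular lattices and compact parameter sets.

## Appendix

### A.1. Known covariance

By (2.2), $g$ has exactly the law $\mathcal N(0,A)$. Hence (3.1) gives

$$A/N\to_P C/\sigma^2,\qquad g/\sqrt N\to_D\mathcal N(0,C/\sigma^2),\tag{A.1}$$

and therefore

$$\sqrt N A_{11}^{-1}g_{(1)}\to_D\mathcal N(0,\sigma^2C_{11}^{-1}).\tag{A.2}$$

Take $N$ large enough that $A$ is positive definite. When $\lambda_1,\ldots,\lambda_q$ are finite, put

$$d=(\lambda_js_j)_{j\le q},\qquad u=A_{11}^{-1}(g_{(1)}-d),\qquad r=(r_j)_{j>q}=g_{(2)}-A_{21}u.\tag{A.3}$$

**Lemma 1.** *If $|u_j|<|\beta_j|$ for $j\le q$ and $|r_j|\le\lambda_j$ for $j>q$, then $\tilde\beta=(\beta_{(1)}'+u',0')'$ has the signs of $\beta$ and is the unique minimizer of $G$.*

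**Proof of Lemma 1.** The claim about signs is immediate. Let $a=(d',r')'$. Then $\sum_j\lambda_j|b_j|\ge a'b$ for every $b$, with equality at $\tilde\beta$. By (A.3), $A(\tilde\beta-\beta)=g-a$. Completing the square in (2.3) gives

$$G(b)-G(\tilde\beta)=\frac12(b-\tilde\beta)'A(b-\tilde\beta)+\Big(\sum_j\lambda_j|b_j|-a'b\Big),$$

which is positive for $b\ne\tilde\beta$. ∎

**Proof of Theorem 1.** Here $d=\lambda s$, and $g/\lambda\to_P0$ by (A.1). Thus

$$\frac N\lambda u=\Big(\frac{A_{11}}N\Big)^{-1}\Big(\frac{g_{(1)}}\lambda-s\Big)\to_P-\sigma^2C_{11}^{-1}s,\qquad \frac r\lambda=\frac{g_{(2)}}\lambda-\frac{A_{21}}N\,\frac N\lambda u\to_P C_{21}C_{11}^{-1}s.$$

Since $\lambda/N\to0$, we have $u\to_P0$. By Assumption 2, Lemma 1 applies with probability tending to one. On that event the signs are correct and

$$\hat\beta_{(1)}-\beta_{(1)}=u=A_{11}^{-1}g_{(1)}-\lambda A_{11}^{-1}s.$$

This gives the first statement of (i), gives (iii), and gives (ii) by (A.2).

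If $\lambda\propto N^{(1+\varsigma)/2}$, then $E\|g/\lambda\|^{2k}=O(N^{-k\varsigma})$, which is summable for $k>1/\varsigma$. So $g/\lambda\to0$ almost surely. The two limits above then hold almost surely, and Lemma 1 applies for all large $N$. ∎

**Proof of Theorem 2.** For $j\le q$ we have $\check\beta_j\to_P\beta_j\neq0$, so $d=o_P(\sqrt N)$. By (A.1) and (A.3), $u=O_P(N^{-1/2})$ and $r=O_P(\sqrt N)$. For $j>q$,

$$\lambda_j/\sqrt N=\lambda N^{(\gamma-1)/2}\,|\sqrt N\check\beta_j|^{-\gamma}\to_P\infty.$$

Hence Lemma 1 applies with probability tending to one, which gives (i). Since $\sqrt Nu=\sqrt NA_{11}^{-1}g_{(1)}+o_P(1)$, (ii) follows from (A.2). ∎

### A.2. Estimated covariance

Write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\rm Fr}$ for the Frobenius norm. On the regular lattice, $\Psi(t)=\otimes_{i=1}^mR(t_i)$, where $R(\alpha)$ is the $n\times n$ matrix with entries $\rho^{|k-l|}$, $\rho=e^{-\alpha\xi}$. Direct multiplication shows that $(1-\rho^2)R(\alpha)^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\ldots,1+\rho^2,1)$ and adjacent entries $-\rho$. Equivalently,

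$$(1-\rho^2)\,v'R(\alpha)^{-1}v=\rho\sum_{k<n}(v_{k+1}-v_k)^2+(1-\rho)^2\sum_kv_k^2+\rho(1-\rho)(v_1^2+v_n^2).\tag{A.4}$$

The row sums of $R(\alpha)^{-1}$ are positive, and their total is

$$\mathbf 1'R(\alpha)^{-1}\mathbf 1=1+(n-1)\tanh(\alpha\xi/2)\le1+\alpha/2.\tag{A.5}$$

Matching off-diagonal entries gives

$$R(\alpha)^{-1}=\kappa R(\alpha_0)^{-1}+D,\qquad \kappa=\frac{\sinh(\alpha_0\xi)}{\sinh(\alpha\xi)},\tag{A.6}$$

with $D$ diagonal. Taking row sums and using (A.5) shows that $\sum_k|D_{kk}|=O(1)$, uniformly for $\alpha,\alpha_0$ in a compact subset of $(0,\infty)$.

Let $W=\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}$. We bound $\|W-I\|_{\rm Fr}$ through the curvature of the log determinant, as in Rothman et al. (2008). We then pass to the spectral norm by a bound for Kronecker sums, of the kind used by Greenewald, Zhou, and Hero (2019), applied to $\log W$.

**Lemma 2.** *There is a constant $K\geq1$, independent of $n$, such that the following hold for every value of $(\hat\theta,\hat\sigma^2)$ in $\Theta$.*

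(a) *The eigenvalues of $W$ lie in $[1/K,K]$.*

(b) *$W$ and $I$ lie in a nonrandom linear space $\mathcal V$ of symmetric matrices, of dimension at most $3^m$.*

(c) $\|W-I\|\le K^2(mn/N)^{1/2}\|W-I\|_{\rm Fr}$.

**Proof of Lemma 2.** The covariance with parameters $(t,\tau^2)$ has spectral density $\tau^2\prod_it_i/\{\pi(t_i^2+\omega_i^2)\}$. The ratio of two such densities is at most a constant $K$, uniformly over $\omega$ and $\Theta$. Integrating against $|\sum_kv_k\exp(\mathrm i\omega'x_k)|^2$, where the $x_k$ are the design points, gives $K^{-1}v'\Sigma v\le v'\hat\Sigma v\le Kv'\Sigma v$. This is (a).

By (A.4), $R(\alpha)^{-1}$ is a linear combination of three symmetric matrices that do not depend on $\alpha$. Taking Kronecker products gives (b).

For (c), $W$ is a Kronecker product of $m$ positive definite $n\times n$ matrices. Its log eigenvalues therefore form an additive array $L(k_1,\ldots,k_m)=\sum_iL_i(k_i)$. Additive arrays form a subspace of $\mathcal R^N$ of dimension at most $mn$. Its orthogonal projector $\Pi$ has constant diagonal, because the subspace is invariant under permutations of each index. The diagonal entries are thus at most $mn/N$, and

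$$L(k)^2=\langle\Pi e_k,L\rangle^2\le(mn/N)\|L\|^2.$$

Finally, $|w-1|$ and $|\log w|$ are within a factor $K$ of each other on $[1/K,K]$. ∎

**Proof of Theorem 3.** The joint estimate $\hat\beta$ minimizes (2.3) with $(\hat A,\hat g)$ in place of $(A,g)$. Lemma 1 is deterministic, and the subsequent proofs use only (A.1), except for the almost sure clause. So it suffices to prove (A.1) for $(\hat A,\hat g)$.

Put $X=\Sigma^{-1/2}F$ and $\epsilon=\Sigma^{-1/2}z\sim\mathcal N(0,I)$. Then $\hat A=X'WX$, $\hat g=X'W\epsilon$, and $\|X\|=O(\sqrt N)$.

*Step 1: the noise.* Let $\{M_l\}$ be a Frobenius-orthonormal basis of $\mathcal V$, and put $T=\{\sum_l(\epsilon'M_l\epsilon-\operatorname{tr}M_l)^2\}^{1/2}$. Let $S$ be the length of the projection of $\epsilon$ on the span of the columns of all the $M_lX$. Then $ET^2\le2\cdot3^m$ and $ES^2\le3^mp$, so both are $O_P(1)$. By the Cauchy-Schwarz inequality, simultaneously for all $M\in\mathcal V$,

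$$|\epsilon'M\epsilon-\operatorname{tr}M|\le T\|M\|_{\rm Fr},\qquad\|X'M\epsilon\|\le S\|MX\|.\tag{A.7}$$

In particular, $\hat g=O_P(\sqrt N)$. Also, $\|\hat g-g\|\le S\|(W-I)X\|$ and $\|\hat A-A\|\le\|X\|\,\|(W-I)X\|$. It remains to show that

$$\|(W-I)X\|=o_P(\sqrt N).\tag{A.8}$$

*Step 2: the likelihood.* Put $h=\hat\beta-\beta$ and $\Delta=\|W-I\|_{\rm Fr}$. Let $\mu$ be the least eigenvalue of $\hat A$, so that $1/\mu=O(1/N)$ by Lemma 2(a). Moving from $\beta$ to $\hat\beta$ lowers the penalty by at most $\|d\|\|h\|$. Hence $Q(\hat\beta,\hat\theta,\hat\sigma^2)\ge Q(\beta,\theta,\sigma^2)$ implies

$$\epsilon'(W-I)\epsilon-\log\det W\le2(\|\hat g\|+\|d\|)\|h\|-\mu\|h\|^2\le\frac{(\|\hat g\|+\|d\|)^2}{\mu}.$$

On $[1/K,K]$ we have $w-1-\log w\ge(w-1)^2/(2K^2)$. By (A.7), the left side is therefore at least $\Delta^2/(2K^2)-T\Delta$. Solving the quadratic inequality gives

$$\Delta=O_P(1)\,(1+\|d\|/\sqrt N).\tag{A.9}$$

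*Step 3: the case $m\ge2$.* By Lemma 2(c) and (A.9),

$$\|W-I\|=O_P(1)\big\{(n/N)^{1/2}+\|d\|N^{1/(2m)-1}\big\}.$$

This tends to zero in probability, since $d=o_P(\sqrt N)$ for the adaptive Lasso and $\|d\|=\lambda\sqrt q$ for the Lasso. So (A.8) holds.

*Step 4: the case $m=1$.* By (A.6), $W=cI+\Sigma^{1/2}\bar D\Sigma^{1/2}$ for a scalar $c$ and a diagonal matrix $\bar D$ with $\sum_k|\bar D_{kk}|=O(1)$. Taking traces gives $N|c-1|\le\sqrt N\Delta+O(1)$. For either penalty $d=o_P(N)$, so $c\to_P1$ by (A.9). Now

$$(W-I)X=(c-1)X+\Sigma^{1/2}\bar DF.$$

The last term has bounded norm, because the entries of $\Sigma$ and $F$, and hence those of $F'\bar D\Sigma\bar DF$, are bounded. So (A.8) holds again. ∎

### A.3. The example of Section 5.2

**Proof of Proposition 1.** Apply (A.4) to each Kronecker factor and pass from Riemann sums to integrals. At either point of $\Theta$,

$$\frac{F'\Psi(t)^{-1}F}N\to\frac{H(t_2)}3,\qquad H(\alpha)=\begin{bmatrix}1+\alpha+\alpha^2/3&\alpha^2/2-3\\ \alpha^2/2-3&9+9\alpha+3\alpha^2\end{bmatrix}.$$

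At the true point, $H$ is positive definite, $H_{11}=7$, and $H_{21}/H_{11}=3/14$. Together with (A.5) and the boundedness of $f$, this verifies the assumptions. At the false point, $H_{11}=7/3$ and $H_{21}/H_{11}=-15/14$.

By (A.6), at the false point $W=(\kappa I+B_1)\otimes(\kappa^{-1}I+B_2)$, with $\kappa$ and $\kappa^{-1}$ bounded. Each $B_i$ has the form $R^{1/2}DR^{1/2}$, so $\|B_i\|_{\rm Fr}\le\sum_k|D_{kk}|=O(1)$. Thus $\|W-I\|_{\rm Fr}^2=O(n)$. By (A.7) and the bound $0\le w-1-\log w\le K^2(w-1)^2/2$ on $[1/K,K]$, the two values of $Q(\beta,t,1)$ differ by $O_P(n)=O_P(\sqrt N)$.

Now hold $b_2=0$ and maximize over $b_1$, with $A$, $g$, and $r$ computed at $t$. With probability tending to one, this raises $Q$ above $Q(\beta,t,1)$ by

$$\frac{(g_1-\lambda)^2}{2A_{11}}=\frac{3\lambda^2}{2N}\Big\{\frac1{H_{11}(t_2)}+o_P(1)\Big\}.$$

Since $\lambda^2/N\propto N^\varsigma$ and $\varsigma>1/2$, the best fit with $b_2=0$ uses the false point, with probability tending to one. At that fit, the derivative of the log-likelihood in $b_2$ is $r$, and $|r|/\lambda\to_P15/14>1$. A small change in $b_2$ therefore increases $Q$, so this fit is not the joint maximizer. ∎

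## References

Bolin, D. and Wallin, J. (2024). Spatial confounding under infill asymptotics. arXiv:2403.18961.

Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.

Chu, T., Zhu, J. and Wang, H. (2011). Penalized maximum likelihood estimation and variable selection in geostatistics. *Ann. Statist.* **39**, 2607-2625.

Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Fuchs, J.-J. (2005). Recovery of exact sparse representations in the presence of bounded noise. *IEEE Trans. Inform. Theory* **51**, 3601-3608.

Greenewald, K., Zhou, S. and Hero, A. (2019). Tensor graphical lasso (TeraLasso). *J. Roy. Statist. Soc. Ser. B* **81**, 901-931.

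Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. *Statist. Sinica* **18**, 1603-1618.

Hung, Y. (2011). Penalized blind kriging in computer experiments. *Statist. Sinica* **21**, 1171-1190.

Jia, J. and Rohe, K. (2012). Preconditioning to comply with the irrepresentable condition. arXiv:1208.5584.

Joseph, V. R., Hung, Y. and Sudjianto, A. (2008). Blind kriging: a new method for developing metamodels. *ASME J. Mechanical Design* **130**, 031102.

Nobari, K. S. and Gibberd, A. (2024). $\ell_1$-regularized generalized least squares. arXiv:2405.10719.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494-515.

Sacks, J., Welch, W. J., Mitchell, T. J. and Wynn, H. P. (1989). Design and analysis of computer experiments. *Statist. Sci.* **4**, 409-423.

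Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

Ying, Z. (1993). Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann. Statist.* **21**, 1567-1590.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Machine Learning Research* **7**, 2541-2563.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
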